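# Distribution-Free SINR Limits of Adaptive Radar Processing under Arbitrarily Dependent Disturbance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best Signal to Interference plus Noise Ratio (SINR) that an adaptive radar processor can guarantee is studied when the cell under test and $K$ secondary vectors of size $N$ share a covariance matrix but have an arbitrary, unknown joint distribution. The SINR is the squared mean target gain over the mean output power, with both means averaged over the cells. For nonlinear processors, the gain is that of a weak target. For every covariance, known up to the rotations that fix the steering vector, an explicit formula gives the square root of the optimal normalized SINR within $9(K+1)^{-2/5}$, whatever $N$. A single processor, which needs only a noise floor, attains the formula within $4(K+1)^{-1/2}$ at all covariances above that floor. For an unconstrained covariance and $K\ge N-1$, the optimal guarantee is exactly the square of the Reed–Mallett–Brennan factor, and it remains sharp for independent and identically distributed data as $N\to\infty$. The formula is also evaluated under condition number and clutter rank constraints. By contrast, no weight vector computed from the secondary data alone guarantees more than the non-adaptive matched filter.

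## I. Introduction

The amount of training needed to cancel interference is a basic design quantity in adaptive radar. For independent and identically distributed (i.i.d.) Gaussian data, Reed, Mallett, and Brennan (RMB) showed that sample matrix inversion retains on average the fraction $(K+2-N)/(K+1)$ of the optimum SINR [1]. Hence, about $2N$ secondary vectors give a 3 dB loss.

Prior knowledge can reduce this requirement. In [2], a noise floor is imposed on the covariance estimate; in [3], a condition number bound is added; in [4] and [5], a low clutter rank is exploited. As to optimality, shrinkage estimators at low sample support are studied in [6], and the worst-case loss over steering vectors is related to the Kantorovich inequality in [7]. In [8], first-order local minimax limits are derived for regular parametric models of fixed dimension, and the RMB coefficient is proved optimal for unrestricted Gaussian data.

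Quantization, constant modulus jamming, and phase noise violate the usual statistical models. For this reason, Aubry, De Maio, and Pallotta [9] assume only that the data share a covariance matrix, and leave their joint law arbitrary. They project the sample covariance onto a structured set under a unitarily invariant norm, report SINR gains in simulations, and suggest rank constraints as a further topic. Their work does not establish which SINR can be guaranteed in that model, or by which processor.

The closest distribution-free results concern regression with i.i.d. samples. In [10], a leverage correction gives an excess risk bound for bounded responses. In [11] and [12], predictors linear in the test point are shown to fail, and [12] shows that excess risk guarantees need a bound on the conditional second moment of the response. These bounds are additive, and they need more than a covariance matrix.

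In this paper, the SINR problem is solved in the model of [9], up to an error that depends only on $K$ and vanishes as $K$ grows. The main theorem gives the optimal guarantee at every covariance, together with one processor that attains it at all covariances above a noise floor. It therefore covers every unitarily invariant constraint set with such a floor. For an unconstrained covariance the solution is exact: the RMB loss doubles in decibels.

Several tools are borrowed. The use of a least informative distribution goes back to Huber [13], and ground states of balls appear as least favorable priors in [14]. The universal processor adapts blockwise Stein shrinkage [15]. The least favorable law is built with Ameur's interpolation theorem [16].

Section II states the problem, and Section III derives the optimal guarantee. Section IV evaluates it for three constraint sets. Section V lists what remains open. Proofs are collected in the Appendix.

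## Notation

The conjugate transpose and the pseudoinverse are $(\cdot)^\dagger$ and $(\cdot)^+$. The Euclidean and spectral norms are both written $\|\cdot\|$, and $\succeq$ is the positive semidefinite order. $P_X$ is the orthogonal projector onto the column space of $X$. Eigenvalues are listed in nonincreasing order, and finite lists are extended by zeros. For $y=u+jv$, $\partial/\partial y=(\partial_u-j\partial_v)/2$. The real gradient $\nabla$ of a function on $\mathbb C^n$ is identified with a vector of $\mathbb C^n$. Throughout,

$$n=K+1\ge2,\qquad d=N-1\ge1 .$$

## II. Problem Formulation

Let $r_1,\dots,r_n\in\mathbb C^N$ be the disturbance in $n$ range cells. Each cell is tested in turn, with the other $K$ as secondary data. For $M\succ0$, let $\mathcal D(M)$ be the set of all joint laws under which every $r_i$ is zero-mean and circularly symmetric with $\mathbb E[r_ir_i^\dagger]=M$. This is the model of [9], applied to the cell under test as well.

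Choose coordinates in which the unit-norm steering vector $s$ is the first canonical vector, and write

$$Z=[r_1,\dots,r_n]^\dagger=[\,y,\ X\,],\qquad y\in\mathbb C^n,\quad X\in\mathbb C^{n\times d}.$$

A target in cell $i$ adds a constant to $y_i$ and changes nothing else.

A *processor* is a Borel map $Z\mapsto T\in\mathbb C^n$ whose entry $T_i$ is continuously differentiable in $(\operatorname{Re}y_i,\operatorname{Im}y_i)$. The entries and these derivatives are required to grow at most polynomially in $\|Z\|$. Under a law $\mathsf P$, define

$$G=\frac1n\sum_{i=1}^n\operatorname{Re}\mathbb E\frac{\partial T_i}{\partial y_i},\qquad Q=\frac1n\mathbb E\|T\|^2,\qquad \mathrm{SINR}(T,\mathsf P)=\frac{G^2}{Q}. \tag{1}$$

The SINR is set to zero if $G\le0$ or if an expectation is not finite.

For a fixed weight vector $w$ with $s^\dagger w>0$, the output $T_i=r_i^\dagger w$ gives the usual value $|s^\dagger w|^2/(w^\dagger Mw)$. If $T_i$ is affine in $y_i$, then $G$ is the mean in-phase gain for a target of any amplitude. In general, (1) is the efficacy, the standard weak-signal SINR of a nonlinear receiver [17]. It is a ratio of means, whereas [1] and [9] average a ratio.

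For $\mu\ge0$, let

$$L(\mu)=\min_{s^\dagger w=1}\left\{w^\dagger Mw+\mu\|w-s\|^2\right\}=\frac1{s^\dagger(M+\mu I)^{-1}s}-\mu . \tag{2}$$

The optimum linear filter has SINR $1/L(0)$. For a set $\mathcal M$ of covariances, the problem is to find

$$\eta(\mathcal M)=\sup_T\eta(T,\mathcal M),\qquad \eta(T,\mathcal M)=\inf_{M\in\mathcal M}\ \inf_{\mathsf P\in\mathcal D(M)}\sqrt{L(0)\,\mathrm{SINR}(T,\mathsf P)} .$$

Thus, $\eta^2$ is the fraction of the optimum SINR that can be guaranteed.

Every unitarily invariant set, including that of [9], is a union of orbits

$$\mathcal O(M)=\{UMU^\dagger:\ U\text{ unitary},\ Us=s\}.$$

A processor designed for $\mathcal O(M)$ may use all the eigenvalues of $M$ and the energy of $s$ in each eigenspace. Even this knowledge does not help the conventional architecture.

**Proposition II.1.** *Let $M\succeq\sigma^2I$ with $\sigma^2>0$. Consider a processor $T_i=r_i^\dagger w_i$ in which $w_i$ depends only on the cells other than $i$. Then, for every $K$,*

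$$\eta(T,\mathcal O(M))^2\le \frac{L(0)}{s^\dagger Ms},$$

*which is the normalized SINR of the non-adaptive filter $w=s$. The bound holds even if the data are restricted to i.i.d. sums of white Gaussian noise and compound Gaussian interference.*

*Proof:* See Appendix A.

This covers any covariance estimate computed from the secondary data, including the projections of [9]. It does not conflict with their consistency, which concerns one fixed law. A uniform guarantee requires the cell under test to enter the weights.

## III. Derivation of the Optimal Distribution-Free Processors

Let $\Sigma$ be the lower right $d\times d$ block of $M$, with eigenvalues $t_j$. Define

$$\tau_j=\max\{t_j,\theta\},\quad j=1,\dots,n,\qquad\text{with }\theta\ge0\text{ such that }\sum_{j=1}^n\tau_j=\operatorname{tr}\Sigma . \tag{3}$$

If $n\ge d$, then $\tau_j=t_j$. If $n<d$, the power of the last $d-n$ eigenvalues raises a floor under the others. A similar construction occurs in unbiased low-rank approximation [18]. Since $\tau_j\ge t_j$ for $j\le n$ and the totals agree,

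$$\sum_{j\ge i}\tau_j\le\sum_{j\ge i}t_j\qquad\text{for all }i\ge1. \tag{4}$$

Let $\mathcal H$ be the family of finite mixtures $h$ below, each with its cost $c(h)$:

$$h(\lambda)=\sum_i\pi_i\frac{\mu_i}{\lambda+\mu_i},\qquad c(h)=\sum_i\pi_i\frac{L(\mu_i)}{L(0)}\ge1,$$

where $\mu_i>0$, $\pi_i\ge0$, and $\sum_i\pi_i=1$. Set

$$\Phi(M,h)=\frac{\frac1n\sum_{j=1}^n\sqrt{h(\tau_j)}}{\sqrt{c(h)}},\qquad \Phi(M)=\sup_{h\in\mathcal H}\Phi(M,h)\le1. \tag{5}$$

These quantities are constant on $\mathcal O(M)$. Let $\Gamma=XX^\dagger/n$.

**Lemma III.1.** *For every law in $\mathcal D(M)$ and every $h\in\mathcal H$,*

$$\mathbb E\,y^\dagger h(\Gamma)y\le nL(0)c(h),\qquad \mathbb E\operatorname{tr}h(\Gamma)^{1/2}\ge\sum_{j=1}^n\sqrt{h(\tau_j)} .$$

*Proof:* See Appendix B.

The lemma suggests the processor

$$T^h=h(\Gamma)^{1/2}y,$$

which is linear in the target amplitudes. For a single $\mu_i$, the matrix $h(\Gamma)^{1/2}$ is the Lava transform used in spectral deconfounding [19].

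The best $h$ depends on $M$. To remove this dependence, let $m=\lceil\sqrt n\rceil$ and $k=\lfloor n/m\rfloor$. Take an ordered orthonormal eigenbasis of $\Gamma$, chosen as a Borel function of $X$. Split its last $km$ vectors into $k$ consecutive groups of size $m$, with projectors $P_1,\dots,P_k$. Given a noise floor $\sigma^2>0$, define

$$T^\star=\sum_{l=1}^k\frac{P_ly}{\|P_ly\|^2+\sigma^2}. \tag{6}$$

This processor applies a separate gain control to each group.

**Theorem III.2.** *For all $N\ge2$, $n\ge2$, and $M\succ0$, the following hold.*

1. *For every $h\in\mathcal H$, $\ \eta(T^h,\mathcal O(M))\ge\Phi(M,h)$.*
2. *If $M\succeq\sigma^2I$, then $\eta(T^\star,\mathcal O(M))\ge\Phi(M)-4n^{-1/2}$.*
3. *Every processor satisfies $\eta(T,\mathcal O(M))\le\Phi(M)+9n^{-2/5}$.*

*Consequently, if $\mathcal M\subseteq\{M\succeq\sigma^2I\}$ is a nonempty union of orbits, then*

$$\inf_{\mathcal M}\Phi-4n^{-1/2}\le\eta(T^\star,\mathcal M)\le\eta(\mathcal M)\le\inf_{\mathcal M}\Phi+9n^{-2/5}. \tag{7}$$

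*Proof:* See Appendices C and D.

The errors depend on neither $N$ nor $M$, so the theorem includes the regime $1\ll K\ll N$. Once a noise floor is known, further unitarily invariant knowledge improves on the guarantee of $T^\star$ by at most $13n^{-2/5}$. Moreover, the laws used for item 3 have exchangeable, mutually uncorrelated cells and finite moments of all orders.

## IV. Performance Analysis

The optimal guarantee is now evaluated for three constraint sets.

### A. Unconstrained Covariance

**Theorem IV.1.** *Let $K\ge N-1$ and $\mathcal M=\{M\succ0\}$. Then*

$$\eta(\mathcal M)^2=\left(\frac{K+2-N}{K+1}\right)^2,$$

*and $T=(I-P_X)y$ attains this value. If only i.i.d. data are admitted, the corresponding value satisfies*

$$1-\frac dn\le\eta_{\rm iid}\le1-\frac dn+\frac dn(4d)^{-1/4}.$$

*Proof:* See Appendix E.

The optimal processor is the concurrent canceller, which includes the cell under test in the sample covariance. Its Gaussian behavior was analyzed in [20]. For i.i.d. Gaussian data it has $G=1-d/n$ and $Q=(1-d/n)L(0)$, so it retains the RMB fraction. Without a distributional model, a 3 dB guarantee requires $n\ge(2+\sqrt2)d\approx3.41d$ rather than $n\ge2d$.

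### B. Condition Number Constraint

For $\kappa>1$, the set used in [9] is

$$\mathcal M_\kappa=\{M\succeq\sigma^2I:\ \lambda_{\max}(M)\le\kappa\lambda_{\min}(M)\}.$$

Define

$$b=\frac{(\kappa-1)^2}{4\kappa},\qquad g=\min\left\{\frac dn,\frac b{1+b}\right\},\qquad \rho_\kappa=(1-g)^2+\frac{g^2}b .$$

**Theorem IV.2.** *For all $N\ge2$ and $n\ge2$,*

$$\sqrt{\rho_\kappa}\le\eta(\mathcal M_\kappa)\le\sqrt{\rho_\kappa}+9n^{-2/5}.$$

*The lower bound is guaranteed by $T=\chi y+(1-\chi)(I-P_X)y$, where $\chi=g/(b(1-g))$.*

*Proof:* See Appendix F.

This processor blends the matched filter with the concurrent canceller. If $n\le d(\kappa+1)^2/(\kappa-1)^2$, then $\chi=1$ and $\rho_\kappa$ is the Kantorovich value $4\kappa/(\kappa+1)^2$. Below this threshold, adaptation is asymptotically useless in the worst case.

For $b>1$, the value $\rho_\kappa=1/2$ is reached at $n/d=2+\sqrt{2-2/b}$. This ratio is about $3.01$ for $\kappa=10$ and $3.39$ for $\kappa=100$.

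### C. Clutter Rank Constraint

Let $n'=\min\{n,d\}$, $1\le r<n'$, and $0<\nu<1$. Consider

$$\mathcal M_{r,\nu}=\{\sigma_0^2I+R:\ \sigma_0^2\ge\sigma^2,\ R\succeq0,\ \operatorname{rank}R\le r,\ \|P_Rs\|^2\le\nu\}.$$

Here $\nu$ bounds the energy of the steering vector in the clutter subspace. Put $\xi=(d-r)/(n'-r)$.

**Theorem IV.3.** *The bounds (7) hold for $\mathcal M_{r,\nu}$, with*

$$\inf_{\mathcal M_{r,\nu}}\Phi=\sup_{\mu>0}\frac{n-n'+(n'-r)\sqrt{\mu/(\xi+\mu)}}{n\sqrt{1+\nu\mu}} . \tag{8}$$

*If $n\le d$, this equals $(1-r/n)/(1+\sqrt{\nu\xi})$.*

*Proof:* See Appendix G.

For instance, $\nu=r/N$ is the mean overlap of a uniformly random steering vector. With this value, large $r$, and $N\gg n$, a 3 dB guarantee requires $K\approx12.2\,r$. The familiar rule for strong Gaussian clutter is $K\approx2r$ [4].

## V. Conclusions

The SINR that can be guaranteed from a common covariance matrix alone has been characterized, up to an error that vanishes with $K$ uniformly in the dimension and the covariance. One processor attains it asymptotically on every unitarily invariant set with a noise floor. For an unconstrained covariance, the exact value is the square of the RMB factor.

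Some questions remain open. The converse in Theorem III.2 uses dependent cells, so independence may allow better guarantees on constrained sets. Its error term is informative only for large $K$ and is not claimed to be optimal. The guarantee for $T^\star$ concerns weak targets. Finally, Toeplitz and other structures that are not unitarily invariant are not covered by the converse.

## Appendix

### A. Proof of Proposition II.1

Let $M_\pm=U_\pm MU_\pm$ with $U_\pm=\operatorname{diag}(1,\pm I)$. Take i.i.d. vectors $r_i=e_i+\sqrt{\zeta_i}\,x_i$, with independent $e_i\sim\mathcal{CN}(0,\sigma^2I)$, $x_i\sim\mathcal{CN}(0,M_\pm-\sigma^2I)$, and $\zeta_i$. The texture $\zeta_i$ equals $1/\varepsilon$ with probability $\varepsilon$ and is zero otherwise. By independence,

$$G=\frac1n\sum_i\operatorname{Re}\mathbb E\,s^\dagger w_i,\qquad Q=\frac1n\sum_i\mathbb E\,w_i^\dagger M_\pm w_i .$$

Write $G=G'+G''$ and $Q=Q'+Q''$, where a single prime restricts the $i$-th term to the event $\{\zeta_j=0\text{ for all }j\ne i\}$. On this event, the law of $w_i$ does not depend on the sign. Since $(M_++M_-)/2\succeq(s^\dagger Ms)ss^\dagger$, one of the signs gives $G'^2\le Q'/(s^\dagger Ms)$.

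The complementary event has probability at most $K\varepsilon$, and $|s^\dagger w|^2\le w^\dagger M_\pm w/L(0)$ for all $w$. Hence, $G''^2\le K\varepsilon Q''/L(0)$. By the Cauchy–Schwarz inequality,

$$G^2\le\left(\frac1{s^\dagger Ms}+\frac{K\varepsilon}{L(0)}\right)Q .$$

Let $\varepsilon\to0$. ∎

### B. Proof of Lemma III.1

For $\mu>0$,

$$y^\dagger\mu(\Gamma+\mu I)^{-1}y=\min_\beta\left\{\|y+X\beta\|^2+n\mu\|\beta\|^2\right\}.$$

Insert the last $d$ entries of the minimizer in (2). Since $\mathbb EZ^\dagger Z=nM$, the expectation is at most $nL(\mu)$. Averaging with the weights $\pi_i$ proves the first inequality.

Let $\bar\lambda_j$ be the mean of the $j$-th eigenvalue of $\Gamma$. The nonzero eigenvalues of $\Gamma$ are those of $X^\dagger X/n$, whose mean is $\Sigma$. Thus $\sum_j\bar\lambda_j=\operatorname{tr}\Sigma$, and convexity of the Ky Fan norms gives $\sum_{j\le i}\bar\lambda_j\ge\sum_{j\le i}t_j$.

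Let $q$ be the number of indices $j\le n$ with $t_j>\theta$. The partial sums of $\bar\lambda$ dominate those of $\tau$ for $i\le q$ and for $i=n$. Between $q$ and $n$, the former are concave in $i$ and the latter are affine. Therefore, $\bar\lambda$ majorizes $\tau$.

As a sum of log-convex functions, $h$ is log-convex, so $\sqrt h$ is convex. The inequalities of Jensen and Karamata [21] yield

$$\mathbb E\operatorname{tr}h(\Gamma)^{1/2}\ge\sum_{j=1}^n\sqrt{h(\bar\lambda_j)}\ge\sum_{j=1}^n\sqrt{h(\tau_j)} .\qquad∎$$

### C. Proof of Items 1 and 2 of Theorem III.2

For $T^h$, one has $nG=\mathbb E\operatorname{tr}h(\Gamma)^{1/2}$ and $nQ=\mathbb E\,y^\dagger h(\Gamma)y$. Item 1 follows from Lemma III.1.

For $T^\star$, put $u_l=\|P_ly\|^2$ and $A=\mathbb E\sum_l(u_l+\sigma^2)^{-1}$. The projectors do not depend on $y$, so

$$\sum_i\frac{\partial T_i^\star}{\partial y_i}=\sum_l\left[\frac m{u_l+\sigma^2}-\frac{u_l}{(u_l+\sigma^2)^2}\right],\qquad \|T^\star\|^2=\sum_l\frac{u_l}{(u_l+\sigma^2)^2}.$$

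Hence, $nG\ge(m-1)A$ and $nQ\le A$, which gives $\mathrm{SINR}\ge(m-1)^2A/n$.

Fix $h$. The numbers $\sqrt{h(\lambda_j(\Gamma))}$ are nondecreasing in $j$ and lie in $[0,1]$. Let $g_l$ be their minimum over group $l$. The fewer than $m$ discarded numbers are at most $g_1$, those of group $l<k$ are at most $g_{l+1}$, and those of group $k$ are at most one. Thus,

$$m\sum_lg_l\ge\operatorname{tr}h(\Gamma)^{1/2}-m .$$

Also, $\sum_lg_l^2u_l\le y^\dagger h(\Gamma)y$ and $k\sigma^2\le nL(0)/m$. The Cauchy–Schwarz inequality and Lemma III.1 give

$$\Big(\mathbb E\sum_lg_l\Big)^2\le A\,\mathbb E\sum_lg_l^2(u_l+\sigma^2)\le A\,nL(0)c(h)\left(1+\frac1m\right).$$

Combining these bounds with the second inequality of Lemma III.1,

$$\sqrt{L(0)\,\mathrm{SINR}}\ge\frac{1-1/m}{\sqrt{1+1/m}}\left(\Phi(M,h)-\frac mn\right)\ge\Phi(M,h)-\frac mn-\frac3{2m}.$$

The last two terms total at most $4n^{-1/2}$. Take the supremum over $h$. ∎

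### D. Proof of Item 3 of Theorem III.2

The aim is to build laws with covariance in $\mathcal O(M)$ under which $X$ reveals almost nothing about $y$, and $y$ has small Fisher information. Two lemmas are needed.

**Lemma D.1.** *Let $\vartheta$ be random, let $Z$ have law $\mathsf P_\vartheta$ given $\vartheta$, and let all moments of $Z$ be finite. Suppose that a random vector $\psi$ satisfies $\mathbb E[\|\psi\|^2\mid\vartheta]\le nJ$ for every $\vartheta$, and*

$$\operatorname{Re}\mathbb E\sum_i\frac{\partial T_i}{\partial y_i}=\operatorname{Re}\mathbb E\,\psi^\dagger T . \tag{9}$$

*Then $\mathrm{SINR}(T,\mathsf P_\vartheta)\le J$ for some $\vartheta$.*

*Proof:* The conditional Cauchy–Schwarz inequality gives $\mathbb E\,G_\vartheta\le\mathbb E\sqrt{JQ_\vartheta}<\infty$. Hence, $G_\vartheta\le\sqrt{JQ_\vartheta}$ for some $\vartheta$. ∎

Suppose that, given variables that determine $X$, the vector $y$ has density $f^2$. Let $f$ be Lipschitz, and either compactly supported or exponentially decaying together with its gradient. Then integration by parts in each $y_i$ shows that (9) holds with $\psi=-\nabla f/f$.

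The second lemma is a finite-dimensional case of Ameur's theorem [16]. A short proof is included for completeness.

**Lemma D.2.** *Let $a\in\mathbb C^k$ and $D\succeq0$ satisfy $a^\dagger(I+D/\mu)^{-1}a\le L(\mu)$ for all $\mu>0$. Then there is $B\in\mathbb C^{k\times d}$ with*

$$BB^\dagger\preceq D,\qquad [a,B]^\dagger[a,B]\preceq M .$$

*Proof:* Put $\Omega=D+aa^\dagger$. Apply the increasing map $x\mapsto x/(1+x/\mu)$ to the hypothesis. By the Sherman–Morrison formula and (2), the result is

$$a^\dagger(I+\Omega/\mu)^{-1}a\le s^\dagger(M^{-1}+I/\mu)^{-1}s . \tag{10}$$

The claim is equivalent to the existence of $W$ with $Ws=a$, $WM^{-1}W^\dagger\preceq I$, and $WW^\dagger\preceq\Omega$.

The pairs $(C_1,C_2)$ such that $C_1\succeq WM^{-1}W^\dagger$ and $C_2\succeq WW^\dagger$ for some $W$ with $Ws=a$ form a closed convex set. If $(I,\Omega)$ lies outside it, separation gives $Y_1,Y_2\succeq0$ with

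$$\inf_{Ws=a}\operatorname{tr}\left(Y_1WM^{-1}W^\dagger+Y_2WW^\dagger\right)>\operatorname{tr}(Y_1+Y_2\Omega). \tag{11}$$

After a small perturbation, both matrices are positive definite. Then $Y_1=\sum_lq_lq_l^\dagger$ and $Y_2=\sum_lq_lq_l^\dagger/\mu_l$ for a basis $(q_l)$ and some $\mu_l>0$. The vectors $z_l=W^\dagger q_l$ are constrained only by $s^\dagger z_l=a^\dagger q_l$. The left side of (11) therefore equals

$$\sum_l\frac{|a^\dagger q_l|^2}{s^\dagger(M^{-1}+I/\mu_l)^{-1}s}.$$

By the Cauchy–Schwarz inequality and (10), this is at most $\sum_lq_l^\dagger(I+\Omega/\mu_l)q_l$. That sum is the right side of (11), a contradiction. ∎

*Step 1: the spectrum of $\Gamma$.* In this appendix, let $m=\lceil n^{3/5}\rceil$, $k=\lfloor n/m\rfloor$, and $p=2k+1$. Split $\{1,\dots,n\}$ into $k$ consecutive blocks of sizes $m_l\in[m,2m)$, and put $\omega_l=m_l/n$. If $j_l$ is the last index of block $l$, set $\lambda_l=\tau_{j_l+p}$. Let $\Lambda$ be the $n\times n$ diagonal matrix equal to $\lambda_l$ on block $l$. Its diagonal entries satisfy

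$$\tau_{j+p+2m}\le\Lambda_j\le\tau_{j+p}. \tag{12}$$

Every $h$ is decreasing and at most one, and $c(h)\ge1$. Hence,

$$\Psi:=\sup_{h\in\mathcal H}\frac{\sum_l\omega_l\sqrt{h(\lambda_l)}}{\sqrt{c(h)}}\le\Phi(M)+\frac{p+2m}n\le\Phi(M)+7n^{-2/5}, \tag{13}$$

and $0<\Psi\le1$.

*Step 2: the power of $y$ in each block.* There exist $v_l>0$ such that

$$\sum_l\frac{\omega_l}{v_l}\le\frac{\Psi^2}{L(0)},\qquad \varphi_\mu(v):=\sum_l\frac{\omega_lv_l\,\mu}{\lambda_l+\mu}-L(\mu)\le0\quad\text{for all }\mu>0. \tag{14}$$

Indeed, the first condition defines a closed convex set $\mathcal V$, and each set $\{v\in\mathcal V:\varphi_\mu(v)\le0\}$ is compact. If (14) has no solution, finitely many of these sets have empty intersection. By coercivity, $\inf_{\mathcal V}\max_i\varphi_{\mu_i}>0$. The minimax theorem then gives probability weights $\pi_i$ with $\sum_i\pi_i\varphi_{\mu_i}>0$ on $\mathcal V$.

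Let $h$ be the corresponding mixture and $S=\sum_l\omega_l\sqrt{h(\lambda_l)}$. The point $v_l=L(0)S/(\Psi^2\sqrt{h(\lambda_l)})$ belongs to $\mathcal V$, and there

$$\sum_i\pi_i\varphi_{\mu_i}(v)=L(0)\left(S^2/\Psi^2-c(h)\right)\le0,$$

a contradiction.

*Step 3: the law of $y$.* Let the blocks $y^{(l)}\in\mathbb C^{m_l}$ be independent with densities $f_l^2$. Here $f_l$ is the $L^2$-normalized first Dirichlet eigenfunction of the ball of radius $\sqrt{m_lv_l}$ in $\mathbb R^{2m_l}$. Thus $\int\|\nabla f_l\|^2=j_{m_l-1,1}^2/(m_lv_l)$, where $j_{\alpha,1}$ is the first positive zero of the Bessel function $J_\alpha$.

For $\alpha>0$, one has $j_{\alpha,1}<\alpha+1.856\,\alpha^{1/3}+1.034\,\alpha^{-1/3}$ [22]. Since $m_l\ge2$, it follows that $j_{m_l-1,1}\le m_l(1+2m^{-2/3})$. With $f=\prod_lf_l$, (14) gives

$$\frac1n\int\|\nabla f\|^2\le J_0:=(1+2m^{-2/3})^2\frac{\Psi^2}{L(0)} . \tag{15}$$

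*Step 4: the part of $X$ correlated with $y$.* Put $a_l=\sqrt{\omega_lv_l}$ and $D=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. By (14), Lemma D.2 provides a matrix $B$. Write $M_1=[a,B]^\dagger[a,B]\preceq M$.

Let $F$ be the $n\times k$ matrix whose $l$-th column is $y^{(l)}/\sqrt{m_lv_l}$ on block $l$ and zero elsewhere. Its columns are orthogonal with norm at most one, so

$$y=\sqrt n\,Fa,\qquad F^\dagger F\preceq I,\qquad FBB^\dagger F^\dagger\preceq FDF^\dagger\preceq\Lambda . \tag{16}$$

*Step 5: completion of $X$.* Let $\mathcal W$ be the span of $s$ and the columns of $[0,B]^\dagger$, so that $\dim\mathcal W\le k+1$. Put $\Delta=M-M_1$, let $\Pi$ project onto $\Delta^{1/2}\mathcal W$, and set $M_2=\Delta^{1/2}(I-\Pi)\Delta^{1/2}$. Then

$$M_1+M_2\preceq M,\qquad M_2=\operatorname{diag}(0,\Sigma_2),\qquad \Sigma_2B^\dagger=0,\qquad \operatorname{rank}(M-M_2)\le p .$$

By Weyl's inequality, the eigenvalues of $\Sigma_2$ satisfy $t_j'\ge t_{j+p}$. Together with (4) and (12), this gives

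$$\sum_{j\ge i}\Lambda_j\le\sum_{j\ge i}t'_j\qquad\text{for all }i\ge1 .$$

In particular, $\Lambda_j=0$ for $j>d$. Raise the first entry of $(\Lambda_1,\dots,\Lambda_d)$ until its sum equals $\operatorname{tr}\Sigma_2$. The resulting vector majorizes $t'$, so $t'$ is an average of its permutations [21].

Assign the eigenvectors of $\Sigma_2$ to the indices $1,\dots,d$ by the corresponding random permutation, independently of $y$. Let row $j$ of $Y\in\mathbb C^{n\times d}$ be $\sqrt{\Lambda_j}$ times the adjoint of the assigned eigenvector, and zero if $j>d$. Then

$$YY^\dagger=\Lambda,\qquad\mathbb E\,Y^\dagger Y\preceq\Sigma_2 .$$

Since $\Sigma_2B^\dagger=0$, also $YB^\dagger=0$ almost surely.

By (16), $C=(\Lambda-FBB^\dagger F^\dagger)^{1/2}(\Lambda^+)^{1/2}$ is a contraction with $C\Lambda C^\dagger=\Lambda-FBB^\dagger F^\dagger$. With an independent uniform sign $\varsigma$, define

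$$X_0=\sqrt n\,(FB+\varsigma CY),\qquad Z_0=[\,y,\ X_0\,].$$

The cross terms in $X_0X_0^\dagger$ vanish because $YB^\dagger=0$. Those in $\mathbb EZ_0^\dagger Z_0$ vanish because of the sign. Therefore,

$$X_0X_0^\dagger=n\Lambda,\qquad M_0:=\frac1n\mathbb E\,Z_0^\dagger Z_0\preceq M_1+M_2\preceq M . \tag{17}$$

*Step 6: the least favorable laws.* Fix $0<\varepsilon<1$ and put $M_\varepsilon=M_0+(M-M_0)/\varepsilon\succeq M$. For a unitary $U=\operatorname{diag}(1,U_0)$, let $\mathsf P_U$ be the following mixture.

- With probability $1-\varepsilon$, $Z=HZ_0U^\dagger$, where $H$ is an independent Haar unitary matrix of size $n$.
- With probability $\varepsilon$, the $r_i$ are i.i.d. $\mathcal{CN}(0,UM_\varepsilon U^\dagger)$.

In the first component, every $r_i$ is circularly symmetric with covariance $UM_0U^\dagger$. Hence, $\mathsf P_U\in\mathcal D(UMU^\dagger)$.

Now draw $U_0$ from the Haar measure. The matrices with $XX^\dagger=n\Lambda$ form one orbit under right multiplication by unitary matrices. By (17), $X_0U_0^\dagger$ is uniform on this orbit whatever the value of $y$. Thus, $y$, $H$, and $X_0U_0^\dagger$ are independent.

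Conditioning on the last two shows that (9) holds in the first component with $\psi=-H\nabla f(y)/f(y)$. In the second component it holds with $\psi_i=r_i^\dagger UM_\varepsilon^{-1}s$, and $\mathbb E|\psi_i|^2=s^\dagger M_\varepsilon^{-1}s\le1/L(0)$. By (15),

$$\mathbb E[\|\psi\|^2\mid U]\le n\left(J_0+\varepsilon/L(0)\right)\quad\text{for every }U .$$

Apply Lemma D.1 and let $\varepsilon\to0$. By (13) and $\Psi\le1$,

$$\eta(T,\mathcal O(M))\le(1+2m^{-2/3})\Psi\le\Phi(M)+9n^{-2/5}.$$

Taking infima over the orbits in $\mathcal M$ in items 2 and 3 gives (7). ∎

### E. Proof of Theorem IV.1

Put $\gamma=d/n<1$. For $T=(I-P_X)y$, one has $G\ge1-\gamma$. Also, $\|T\|\le\|Zw\|$ whenever $s^\dagger w=1$, so $Q\le L(0)$. This proves both lower bounds.

*Arbitrary joint laws.* For $u\in\mathbb C^d$, let

$$y=H\begin{bmatrix}u\\e\end{bmatrix},\qquad X=\sqrt n\,H\begin{bmatrix}I_d\\0\end{bmatrix},$$

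where $H$ is Haar unitary and $e\sim\mathcal{CN}(0,I_{n-d})$ is independent of $H$. The cells share a positive definite covariance, whose Schur complement is $L(0)=1-\gamma$.

Give $u$ a density proportional to $\exp(-2\varepsilon\|u\|)$. Conditioning on $H$, (9) holds with

$$\psi=H\begin{bmatrix}\varepsilon u/\|u\|\\e\end{bmatrix},\qquad\mathbb E[\|\psi\|^2\mid u]=\varepsilon^2+n-d .$$

Lemma D.1 and $\varepsilon\to0$ give $\eta\le1-\gamma$.

*I.i.d. laws.* Let $v=(4d)^{-1/4}$ and $y=X\beta+e$. Each cell is independently *active* with probability $\gamma$. In an active cell, the row of $X$ is standard complex Gaussian and, independently, $e_i\sim\mathcal{CN}(0,v)$. In any other cell, the row is zero and $e_i\sim\mathcal{CN}(0,1)$. For every $\beta$, $L(0)=1-\gamma+\gamma v$.

Let $V$ be the diagonal covariance of $e$ given $X$. It commutes with $P_X$, and (9) holds with $\psi=V^{-1}e$. Give $\beta$ a density proportional to $\exp(-2\varepsilon\|\beta\|)$.

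One has $P_XV^{-1}e=(X^+)^\dagger X^\dagger V^{-1}e$, and $2X^\dagger V^{-1}e$ is the gradient in $\beta$ of the log-likelihood. Integrate by parts in $\beta$ on the event $\mathcal A=\{\|X^+\|\le\varepsilon^{-1/2}\}$. This shows that (9) still holds if, on $\mathcal A$, $\psi$ is replaced by

$$(I-P_X)V^{-1}e+\varepsilon(X^+)^\dagger\beta/\|\beta\| .$$

The two terms are orthogonal. Let $A$ be the number of active cells, so that $\operatorname{rank}X=\min\{A,d\}$ almost surely. For every $\beta$,

$$\mathbb E[\|\psi\|^2\mid\beta]\le n-d+\frac{\mathbb E\max\{A-d,0\}}v+\varepsilon+\frac nv\Pr(\mathcal A^c).$$

The last two terms vanish as $\varepsilon\to0$. Since $A$ has mean $d$ and variance at most $d$, $\mathbb E\max\{A-d,0\}\le\sqrt d/2=dv^2$. Hence, Lemma D.1 applies with $J$ arbitrarily close to $1-\gamma+\gamma v$, and $\eta_{\rm iid}\le1-\gamma+\gamma v$. ∎

### F. Proof of Theorem IV.2

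The definition of $g$ ensures $0<\chi\le1$. Either $g=d/n$ or $\chi=1$, so $G\ge1-g+\chi g$. Moreover,

$$\|T\|^2=(1-\chi^2)\|(I-P_X)y\|^2+\chi^2\|y\|^2 .$$

The Kantorovich inequality gives $s^\dagger Ms\le(1+b)L(0)$. Thus $Q\le(1+b\chi^2)L(0)$, and

$$L(0)\,\mathrm{SINR}\ge\frac{(1-g+\chi g)^2}{1+b\chi^2}=\rho_\kappa .$$

For the converse, take a unit vector $u\perp s$ and let

$$M=tI+\frac{\sigma^2(\kappa-1)}2(su^\dagger+us^\dagger),\qquad t=\frac{\sigma^2(\kappa+1)}2 .$$

Then $M\in\mathcal M_\kappa$, $\Sigma=tI$, and $L(\mu)/L(0)=1+b\mu/(t+\mu)$. Hence, $c(h)=1+b\,h(t)$. With $\gamma=\min\{d/n,1\}$, the first $\gamma n$ values $\tau_j$ are at least $t$. Setting $x=\sqrt{h(t)}$,

$$\Phi(M)\le\max_{0\le x\le1}\frac{1-\gamma+\gamma x}{\sqrt{1+bx^2}} .$$

The derivative of this ratio has the sign of $\gamma-bx(1-\gamma)$. The maximum is therefore attained at $x=\chi$ and equals $\sqrt{\rho_\kappa}$. Item 3 of Theorem III.2 completes the proof. ∎

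### G. Proof of Theorem IV.3

The set is a union of orbits, so (7) applies. Since $\Phi$ is invariant under scaling of $M$, assume $\sigma_0^2=1$.

*Lower bound in (8).* One has $t_j=1$ for $r<j\le d$. By (3) and (4), $\tau_j\le\xi$ for $r<j\le n'$, and $\tau_j=0$ for $j>n'$.

Let $w=L(0)M^{-1}s$. Since $M^{-2}\preceq M^{-1}$ and $1/L(0)\ge1-\nu$,

$$\|w-s\|^2=\|w\|^2-1\le L(0)-1\le\nu L(0).$$

By (2), $L(\mu)\le(1+\nu\mu)L(0)$. Choosing $h(\lambda)=\mu/(\lambda+\mu)$ in (5) gives the lower bound.

*Upper bound in (8).* Take orthonormal vectors $u_1,\dots,u_r\perp s$. Let $R$ be $A$ times the projector onto the span of $\sqrt\nu\,s+\sqrt{1-\nu}\,u_1$ and $u_2,\dots,u_r$. The $r$ largest eigenvalues of $\Sigma$ are at least $t=1+A(1-\nu)$. For large $A$, one has $t>\xi$ and $\tau_j=\xi$ for $r<j\le n'$. A Schur complement gives

$$c(h)=1+b_Ah(t),\qquad b_A=\frac{A^2\nu(1-\nu)}{1+A}.$$

Given $h$, define $\mu>0$ by $h(t)=\mu/(t+\mu)$. The concave function $x\mapsto tx/(\xi+(t-\xi)x)$ sends $\mu_i/(t+\mu_i)$ to $\mu_i/(\xi+\mu_i)$. By Jensen's inequality, $h(\xi)\le\mu/(\xi+\mu)$. The first $r$ terms of (5) contribute at most $\sqrt{h(t)/c(h)}\le b_A^{-1/2}$. Therefore,

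$$\Phi(M)\le b_A^{-1/2}+\sup_{\mu>0}\frac{n-n'+(n'-r)\sqrt{\mu/(\xi+\mu)}}{n\sqrt{1+b_A\mu/(t+\mu)}} .$$

As $A\to\infty$, $b_A\to\infty$ and $b_A/t\to\nu$. The monotone functions $(1+b_A\mu/(t+\mu))^{-1/2}$ converge pointwise on $[0,\infty]$ to the continuous function $(1+\nu\mu)^{-1/2}$, and hence uniformly. This proves (8).

Finally, for $n\le d$, use $\min_{\mu>0}(\xi+\mu)(1+\nu\mu)/\mu=(1+\sqrt{\nu\xi})^2$. ∎
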